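# On model selection with the Jeffreys prior among many binary inputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** logistic regression, Jeffreys prior, geometric complexity, multiplicity, posterior consistency

**Abstract**

Bulso, Marsili and Roudi (2019) select the inputs of a logistic regression by giving each of the $2^N$ candidate models equal prior probability and its own Jeffreys prior. Only the geometric complexity then offsets the number of models compared. We ask how many candidates it can pay for. With $T$ observations, a penalty of BIC type fails beyond $N\approx\sqrt T$. For independent, uniformly distributed binary inputs, of which $s$ are relevant, we prove that the exact posterior recovers the true model up to $N\approx\min\{T,2^s\sqrt T\}$ and no further. Each relevant input thus doubles the number of irrelevant ones that can be tolerated. When the true model is too small, the posterior pads it with false inputs until it has about $\log_2(N/\sqrt T)$ in total. For true models with fewer than $(1-\varepsilon)\log_2T$ inputs, this picture ends at the sharp threshold $N_c=\pi T/\sqrt{8\log T}$, where the posterior model size jumps from logarithmic to polynomial in $T$.

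## 1 Introduction

Finding the neurons that drive a given cell, or the markers that predict a disease, often means screening a number $N$ of inputs comparable with the sample size $T$. A selection rule must then guard against the flexibility of each model and also against the number of models tried.

Bayesian analyses usually treat these dangers separately. Integration over the parameters penalises flexibility, and the prior over models corrects for multiplicity (Scott and Berger, 2010). Without the second ingredient, ordinary parameter priors meet a barrier at $N\approx\sqrt T$, as Johnson and Rossell (2012) proved for linear regression. For generalised linear models, the consistency theorem of Barber et al. (2016) stops at the same exponent when the model prior is uniform, and it also caps the model size. Known ways past the barrier modify the priors. They penalise model size (Chen and Chen, 2012; Li and Lu, 2026), inflate the prior variance with $T$ (Narisetty and He, 2014), or use densities that vanish at zero (Johnson and Rossell, 2012).

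The Jeffreys prior has no such adjustable part. Its normalising constant measures model complexity (Balasubramanian, 1997), and it has been proposed for input selection in logistic regression (Chen et al., 2008; Bulso et al., 2019). For a generic design with $n$ inputs, Dowty (2014) placed this constant between $\pi^n\binom Tn^{1/2}$ and $\pi^n\binom Tn$, and based a criterion on the lower value. For uniform binary inputs, Bulso et al. inferred from simulations a value $T^{n/2}\pi^n/n$. Both proposals charge at most about $\frac12\log T$ per input and so inherit the barrier.

Here we determine what the exact posterior does when $N$ grows with $T$, with no cap on model size. We know of no earlier study of this question. Section 2 bounds the complexity of all candidate models simultaneously, and section 3 states and proves the main result, Theorem 3. The supporting estimates are proved in the appendices.

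## 2 The complexity of the candidate models

We observe $T$ independent pairs $(x^{(t)},y^{(t)})$. The input is uniform on $\{\pm1\}^N$, and the output $y=\pm1$ follows
$$p(y\mid x,\theta)=\frac{e^{y\,\theta\cdot x}}{2\cosh(\theta\cdot x)}$$
with $\theta=\theta^*$. Let $S^*$ be the support of $\theta^*$ and $s=|S^*|$, possibly zero. For fixed $B$ and $\delta\in(0,1/20]$ we assume
$$s\le T^{o(1)},\qquad \|\theta^*\|\le B,\qquad \min_{j\in S^*}|\theta_j^*|\ge T^{-1/2+\delta},\qquad N\le T^{O(1)}.\tag{1}$$

A model is a set $S$ of inputs, and $n$ always denotes its size. Its Fisher information and its volume are
$$F_S(\theta)=\sum_t\operatorname{sech}^2(\theta\cdot x_S^{(t)})\,x_S^{(t)}x_S^{(t)\top},\qquad V_S=\int_{\mathbb R^S}\sqrt{\det F_S(\theta)}\,d\theta,$$
with $V_\emptyset=1$. In terms of the complexity $C$ of Bulso et al., $V_S=T^{n/2}e^C$. If $\ell$ is the total log-likelihood, the posterior is $\Pi(S)\propto m_S$, where
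$$m_S=\frac1{V_S}\int_{\mathbb R^S}e^{\ell(\theta)-\ell(\theta^*)}\sqrt{\det F_S(\theta)}\,d\theta.\tag{2}$$
Redundant models, those with $V_S=0$, are given $m_S=0$.

We write "whp" for "with probability tending to one as $T\to\infty$". Error terms are uniform over models. We also set
$$L=\log_2T,\qquad N_c=\frac{\pi T}{\sqrt{8\log T}},\qquad n_1=\lfloor L-8\log_2L\rfloor,\qquad n_2=\lceil(s+1)L^4\rceil .$$

### 2.1 A worked example: one false input

Let $g=\nabla\ell(\theta^*)$ and $\kappa=\mathrm E\operatorname{sech}^2(\theta^*\cdot x)$. For $j\notin S^*$ define
$$u_j=\sqrt{2\pi}\,\exp\frac{g_j^2}{2\kappa T},\qquad U=\sum_{j\notin S^*}u_j .$$
Laplace's method, justified in Proposition 4, gives
$$\frac{m_{S^*\cup\{j\}}}{m_{S^*}}\approx u_j\,\frac{V_{S^*}}{V_{S^*\cup\{j\}}}.$$
Suppose that each input multiplied the volume by $O(\sqrt T)$, as under BIC or the relation $e^C=\pi^n/n$. Since $u_j\ge1$, these $N-s$ models would together outweigh the truth once $N\gg\sqrt T$. The outcome therefore depends on the actual growth of $V_S$.

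### 2.2 Bounds on the volume

Fix $S$, and call a vertex of $\{\pm1\}^n$ taken up to sign a *pattern*. Let $\xi_i$ be the observed patterns, let $a_i^2$ be their counts, and put $Z_S=\sum_ia_i$. Adding inputs splits patterns, so $Z_S$ is nondecreasing in $S$. Also $Z_S\le T$. The Cauchy–Binet formula reads
$$\det F_S(\theta)=\sum_\alpha(\det X_\alpha)^2\prod_{i\in\alpha}a_i^2\operatorname{sech}^2(\theta\cdot\xi_i),\tag{3}$$
where $\alpha$ runs over sets of $n$ observed patterns and $X_\alpha$ has these as rows. Taking square roots term by term, as Dowty and Bulso et al. do, gives
$$V_S\le\pi^n\sum_\alpha\prod_{i\in\alpha}a_i\le\frac{(\pi Z_S)^n}{n!}\le\frac{(\pi T)^n}{n!}.\tag{4}$$

For a lower bound we count *flags*. These are chains $0=E_0\subset E_1\subset\dots\subset E_n=\mathbb R^n$ in which $E_k$ has dimension $k$ and is spanned by observed patterns. Similar counts are used to enumerate threshold functions (Zuev, 1989; Kahn et al., 1995; Irmatov, 2001; Xie, 2026). The way we attach a flag to a point is that of the Bergman fan (Ardila and Klivans, 2006).

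**Lemma 1.** *For a flag, let $b_k=\max\{a_i:\xi_i\in E_k\setminus E_{k-1}\}$. Then*
$$V_S\ge\pi^n\sum_{\text{flags}}\operatorname{vol}\{z:\ z_1>\dots>z_n>0,\ z_k<b_k\text{ for all }k\}.$$
*In particular, $V_S$ is at least $\pi^n/n!$ times the number of flags.*

*Proof.* Put $\phi_i(\theta)=\frac2\pi a_i\int_{|\theta\cdot\xi_i|}^\infty\operatorname{sech}$. Given a flag, let $\tau_k$ be the largest $\phi_i$ with $\xi_i\in E_k\setminus E_{k-1}$, and let $\Omega=\{\theta:\tau_1>\dots>\tau_n\}$. On $\Omega$, the space $E_k$ is the unique $k$-dimensional member of the chain of spaces $\operatorname{span}\{\xi_i:\phi_i(\theta)\ge z\}$, $z>0$. Different flags therefore have disjoint regions $\Omega$.

The map $\tau=(\tau_1,\dots,\tau_n)$ is Lipschitz. Almost everywhere its absolute Jacobian is $(2/\pi)^n$ times the square root of one term of (3), so it is at most $(2/\pi)^n\sqrt{\det F_S}$.

View $\theta$ as a linear form, so that $\tau_k$ depends only on its restriction to $E_k$. The extensions of a given form from $E_{k-1}$ to $E_k$ make up a line. On this line $\tau_k$ attains $b_k$ and tends to zero at both ends, so it takes each value in $(0,b_k)$ at least twice. Every $z$ in the stated set thus has at least $2^n$ preimages in $\Omega$. The area formula completes the proof. ∎

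For $n=2$ the lemma is an equality, $V_S=\pi^2a_1a_2$. Appendix A applies it to all candidate models at once, with the following result.

**Proposition 2.** *Let $N\le2N_c$, $D_n=\min\{T,2^n\}$ and $\tilde V_S=(\pi Z_S)^n/(n!\,D_n)$. The following hold whp.*

1. *$Z_S^n=(1+o(1))(2^{n-1}T)^{n/2}$ for $n\le n_1$, $Z_S\ge T/L^5$ for $n\ge n_1$, and $Z_S\ge T-O(L)$ for $n\ge3L$.*
2. *$V_S\ge T^{-o(1)}\tilde V_S$ for all $S$ with $n\le n_2$.*
3. *$V_S\le T^{o(1)}\tilde V_S$ for $S=S^*$ and for all $S$ with $n\le n_1$.*
4. *$V_S\ge e^{-o(n)}(\pi T)^n/n!$ for all $S$ with $n>n_2$.*

For $n\le n_1$ we thus have $V_S=T^{o(1)}\bar V_n$, where
$$\bar V_n=\frac{\pi^n(2^{n-1}T)^{n/2}}{n!\,2^n},\qquad\frac{\bar V_{n+1}}{\bar V_n}=\frac{\pi\,2^{n-1}\sqrt T}{n+1}.\tag{5}$$
The cost of an input roughly doubles with each input already present, so the relation $e^C=\pi^n/n$ cannot persist for large $n$. The doubling stops when the patterns outnumber the observations. The volume then behaves like $(\pi T)^n/n!$, which has the same form as the number $\binom Nn\approx N^n/n!$ of competing models.

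## 3 Model selection

### 3.1 The size of the selected model

Put $\lambda=\log_2(N/\sqrt T)$. Limits of posterior probabilities are taken in probability.

**Theorem 3.** *Assume (1) and fix $\varepsilon\in(0,1/2)$.*

*(a) Suppose either that $N\le T^{1-\varepsilon}$, or that $N\le(1-\varepsilon)N_c$ and $s\le(1-\varepsilon)L$. For every fixed $\eta>0$, the family*
$$\Big\{S\supseteq S^*:\ \big||S|-\max\{s,\lambda\}\big|\le\eta\sqrt L\Big\}$$
*has posterior probability tending to one, and whp it contains the most probable model.*

*(b) If in addition $N\le T^{-\varepsilon}\,2^s\sqrt T$, then $\Pi(S^*)\to1$.*

*(c) If $N\ge(1+\varepsilon)N_c$, there is $c>0$ such that $\Pi(|S|\le T^c)\to0$.*

Discarding irrelevant candidates can only raise $\Pi(S^*)$. The theorem therefore implies
$$\Pi(S^*)\to\begin{cases}1&\text{if }N\le T^{-\varepsilon}\min\{T,2^s\sqrt T\},\\[2pt]0&\text{if }N\ge T^{\varepsilon}\min\{T,2^s\sqrt T\}.\end{cases}$$
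In this sense the sparsest true models are the hardest to recover. If $(\frac12+\varepsilon)L\le s\le(1-\varepsilon)L$, exact recovery holds up to $(1-\varepsilon)N_c$ and fails from $(1+\varepsilon)N_c$ on. This threshold does not depend on $\theta^*$.

### 3.2 The evidence

We need two further statements, both proved in Appendix B.

**Proposition 4.** *Let $N\le2N_c$. Whp there is $\Lambda\ge1$ such that, for all $S$ with $n\le T^{\delta/2}$,*
$$m_S=(1+o(1))\,\mathbf 1[S\supseteq S^*]\,\frac{\Lambda}{V_S}\prod_{j\in S\setminus S^*}u_j+O(e^{-T^\delta}).\tag{6}$$
*If $N\le(1-\varepsilon)N_c$, then also $\sum_{|S|>n_2}m_S\le e^{-cn_2}$ whp, for some $c>0$.*

**Lemma 5.** *Let $N\le2N_c$. The following hold whp.*

1. *$U\le NL$ and $U\le(N/N_c+o(1))\,\pi T$.*
2. *If $N\ge\sqrt T$, at least $L$ of the $u_j$ exceed $N/L^3$.*
3. *If $N\ge N_c$ and $\beta\in(0,1)$ is fixed, the $u_j$ that are at most $\sqrt{2\pi}\,T^\beta$ sum to $(\sqrt\beta+o(1))\,\pi TN/N_c$.*

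Below, $f=n-s$ is the number of false inputs, and $P_f$ is the elementary symmetric polynomial of degree $f$ in the $u_j$.

### 3.3 Below the threshold

We prove (a) and (b). By (4) and (6), $m_{S^*}\ge\frac12(\pi T)^{-s}$. The models larger than $n_2$ are negligible in comparison. So is the error term of (6), summed over the $e^{T^{o(1)}}$ other models. It remains to compare the weights
$$w_n=\sum_{S\supseteq S^*,\,|S|=n}\frac{V_{S^*}}{V_S}\prod_{j\in S\setminus S^*}u_j,\qquad s\le n\le n_2,$$
where $w_s=1$.

*Sizes $s\le n\le n_1$.* Here $w_n=T^{o(1)}\hat w_n$ with $\hat w_n=P_f\bar V_s/\bar V_n$. Since $u_j\ge1$,
$$(N-n)P_f\le(f+1)P_{f+1}\le UP_f.$$
By (5) and Lemma 5,
$$\hat w_{n+1}\le L^{O(1)}2^{\lambda-n}\hat w_n,\qquad\text{and}\qquad\hat w_{n+1}\ge L^{-O(1)}2^{\lambda-n}\hat w_n\ \text{ if }n<\lambda.\tag{7}$$
Let $n^\circ=\max\{s,\lceil\lambda\rceil\}$, which lies in the present range because $\lambda\le L/2$. With $d=|n-n^\circ|$, iterating (7) gives
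$$w_n\le T^{o(1)}\,2^{-d^2/2+O(d\log L)}\,w_{n^\circ}.\tag{8}$$
The sizes with $d\ge\eta\sqrt L/2$ are therefore negligible. Under the hypothesis of (b) we have $\lambda-s\le-\varepsilon L$, and (7) gives $w_n\le T^{-(\varepsilon-o(1))f}$. This sums to $o(1)$ over $f\ge1$.

*Sizes $\max\{s,n_1\}<n\le n_2$.* Let $Z$ be the least $Z_S$ among the models counted in $w_n$. Proposition 2 and the bound $P_f\le U^f/f!$ give
$$w_n\le T^{o(1)}\binom ns\frac{D_n}{D_s}\Big(\frac U{\pi Z}\Big)^f\Big(\frac{Z_{S^*}}Z\Big)^s.\tag{9}$$
Put $\varepsilon'=\min\{\varepsilon,0.1\}$, and suppose first that $N\le T^{1-\varepsilon'}$. We have $\binom ns\le n_2^f$, $D_n/D_s\le2^f$, $U\le NL$ and $Z\ge\max\{Z_{S^*},T/L^5\}$. Hence $w_n\le T^{-(\varepsilon'-o(1))f}$, which again sums to $o(1)$.

Otherwise $N>T^{0.9}$ and $s\le(1-\varepsilon)L$, so $n_2=O(L^5)$. The factors $\binom ns$, $D_n/D_s$ and $(T/Z)^n$ are then $2^{o(L^2)}$, the last by Proposition 2(1). Since $U\le\pi T$, inequality (9) becomes
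$$w_n\le2^{o(L^2)}(Z_{S^*}/T)^s\le2^{-s(L-s)/2+o(L^2)}.$$
If $s\ge L/4$, these weights sum to $o(1)$. If $s<L/4$, then $\lambda-s>0.15L$, so (b) does not apply. Inequality (8) at $n=s$ then gives $w_{n^\circ}\ge2^{L^2/100}$, and the weights sum to $o(w_{n^\circ})$. This proves the claims about $\Pi$.

For the most probable model, replace the sum defining $w_n$ by its largest term, and $P_f$ by the product of the $f$ largest $u_j$. Lemma 5(1,2) shows that (7), and hence (8), still holds. The remaining upper bounds are inherited from the sums. ∎

### 3.4 Above the threshold

We prove (c). The value of $m_S$ does not depend on inputs outside $S\cup S^*$. We may therefore apply the results above to a fixed set of $\lceil(1+\varepsilon)N_c\rceil$ candidates containing $S^*$.

Choose $c\in(0,\delta/8)$ with $(1+\varepsilon)\sqrt{1-4c}>1+\varepsilon/2$. Let $\beta=1-4c$ and $f=\lceil T^{2c}\rceil$. The $u_j$ in Lemma 5(3) sum to at least $(1+\varepsilon/2)\pi T$, while any $f$ of them sum to $o(T)$. Picking distinct indices one at a time gives
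$$f!\,P_f\ge\big((1+\varepsilon/3)\pi T\big)^f.$$
By (4) and (6), the models of size $s+f$ have total evidence at least $\frac12(1+\varepsilon/3)^f(\pi T)^{-s}$. The logarithm of this quantity is of order $T^{2c}$.

On the other hand, (2) gives $\mathrm E\,m_S\le1$ for every model. By Markov's inequality, the models of size at most $T^c$, drawn from all $N$ candidates, have total evidence at most $e^{O(T^c\log T)}$ whp. Their posterior probability thus tends to zero. ∎

## 4 Conclusions

With independent, uniform binary inputs, the normalising constant of the Jeffreys prior corrects for multiplicity by itself. Each input added to a model multiplies its volume by about $2^n\sqrt T$, so the posterior stops adding false inputs when this factor reaches $N$. In large models the cost per input is $\pi T$, to be set against a total evidence $N\sqrt{8\log T}$ from the irrelevant inputs. Equating the two gives $N_c$. An approximation of BIC type shows neither effect.

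These results are asymptotic, and convergence may be slow. Designs with $T=kN$ and fixed $k$ eventually lie above $N_c$, yet $T/N_c$ is still below 3 at $T=10^4$. For $s>(1-\varepsilon)L$ we have located the recovery threshold only up to a factor $T^{o(1)}$. Above $N_c$ we have described the posterior mass but not the most probable model. We have not treated correlated inputs.

## Appendix A: Proof of Proposition 2

We use two published results.

- **(K)** (Kahn et al., 1995, Corollary 4.) There is an absolute integer $K_0\ge1$ such that, for $r\le n-K_0$, the span of $r$ independent uniform patterns contains a further pattern with probability $O(n^3(3/4)^n)$.
- **(T)** (Tikhomirov, 2020, Theorem A.) For each $\eta>0$ and all large $n$, the least singular value of an $n\times n$ matrix of independent uniform signs satisfies $\Pr(\sigma_{\min}\le z/\sqrt n)\le2^{-(1-\eta)n}+K_\eta z$ for all $z>0$.

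Since $N=o(T)$, whp all singular values of the $T\times N$ design matrix are $(1+o(1))\sqrt T$ (Vershynin, 2018, Theorem 4.6.1). In particular no model is redundant. We write $Z=Z_S$ and $D=D_n$.

**Part 1.** For $1\le n\le n_1$, each count has mean $2^{1-n}T\ge2L^8$. By Chernoff's inequality, its relative deviation exceeds $L^{-2}$ with probability at most $2e^{-L^4/2}$. There are $e^{O(L^2)}$ counts over all these models, so whp
$$a_i^2=2^{1-n}T\,(1+O(L^{-2}))\quad\text{for all }2^{n-1}\text{ patterns}.\tag{A1}$$
This gives the first claim. Monotonicity of $Z_S$ gives the second.

For $n\ge3L$ and $q=\lceil10L\rceil$, the probability that $q$ rows repeat earlier patterns is at most $(T^22^{1-n})^q\le2^{-nq/4}\le T^{-5n/2}$. There are at most $T^n$ models of size $n$, and $Z$ is at least the number of observed patterns. The third claim follows.

**Part 2.** Fix $\eta\in(0,1/4)$. It suffices to prove parts 2 and 3 with errors $T^{O(\eta)}$, since we may then let $\eta\to0$ slowly. The volume is increasing in the counts and homogeneous of degree $n/2$. For bounded $n$, (A1) therefore gives $V_S\asymp T^{n/2}\asymp\tilde V_S$. So assume that $n$ exceeds a large constant depending on $\eta$.

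Call $n-1$ patterns *good* if:

- they are linearly independent;
- no $n-K_0$ of them span a further pattern;
- their span contains at most $2^{\eta n}$ vertices of the cube.

Independent uniform patterns are good with probability at least $0.9$. The first condition follows from (T), and the second from (K) with a union bound over at most $n^{K_0}$ subsets. For the third, the expected fraction of the cube lying in the span is at most the singularity probability. This is at most $2^{-(1-\eta/2)n}$, and Markov's inequality applies.

Let $Q$ be the probability that $n-1$ independent draws from the observed patterns, with weights $a_i/Z$, are good. We claim that whp $Q\ge1/2$ for all the models in question. For $n\le n_1$ this follows from (A1).

For $n>n_1$, condition on the partition of the rows into classes with equal pattern. By part 1 we may restrict attention to partitions with $T/Z^2\le L^{10}/T$. The patterns are assigned to the classes by a uniform random injection. Two draws fall in the same class with probability $T/Z^2$, so $\mathrm EQ\ge0.9(1-n^2T/Z^2)$.

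Reveal the assignments in decreasing order of $a_i$. Two choices for class $i$ can be coupled by a transposition that affects only this class and at most one later class. This changes $Q$ by at most $2na_i/Z$. The squares of these bounds sum to $4n^2T/Z^2\le T^{-1+o(1)}$. Azuma's inequality gives $\Pr(Q<1/2)\le\exp(-T^{1-o(1)})$, and a union bound over $e^{T^{o(1)}}$ models proves the claim.

Next, whp every good set of observed patterns spans at most $M=T^{2\eta}$ observed patterns. For $n\le2L$ this follows from the definition. For $n>2L$, given $n-1$ good rows, the probability that $q$ other rows lie in their span is at most $(T2^{-3n/4})^q\le T^{-5n/2}$. There are at most $T^{2n}$ choices of model and rows, and $n+q\le M$.

Each ordered good set generates a flag. That flag determines the first $n-K_0$ patterns, so it arises at most $M^{K_0}$ times. In Lemma 1 we may replace $b_k$ by the weight of the $k$-th pattern for $k<n$, and $b_n$ by $a_{\min}=\min_ia_i$. For a good set $\alpha$, the resulting volumes, summed over its orderings, equal
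$$\int_{\prod_{i\in\alpha}(0,a_i)}\min\{a_{\min},\min_iz_i\}\,dz\ \ge\ \frac{a_{\min}}n\prod_{i\in\alpha}a_i .$$
Here we used that the least of $n-1$ independent uniform variables on $(0,1)$ has mean $1/n$. The products $\prod_{i\in\alpha}a_i$ sum over good sets to $QZ^{n-1}/(n-1)!$, so
$$V_S\ge\frac{\pi^na_{\min}Z^{n-1}}{2M^{K_0}\,n!}.$$
It remains to check that $a_{\min}\ge Z/(L^4D)$. For $n\le n_1$ this follows from (A1). For $n>n_1$, Cauchy–Schwarz gives $Z/D\le\sqrt{T/D}\le L^4$, while $a_{\min}\ge1$.

**Part 3.** Split the integral defining $V_S$ at the radius $R=Z^2/(100nT)$. By part 1, $R\ge T^{-o(1)}D$. From (3) and Hadamard's inequality,
$$\int\det F_S=2^n\sum_\alpha|\det X_\alpha|\prod_{i\in\alpha}a_i^2\le\Big(\frac{2eT}{\sqrt n}\Big)^n.$$
The ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$. By Cauchy–Schwarz, its contribution to $V_S$ is at most $(23RT/n)^{n/2}\le(Z/2n)^n\le\tilde V_S$.

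Outside the ball, take square roots term by term in (3) and substitute $\zeta=X_\alpha\theta$. The contribution is at most
$$\pi^n\sum_\alpha\Big(\prod_{i\in\alpha}a_i\Big)\Pr\nolimits_\zeta\big(\sigma_{\min}(X_\alpha)\le\|\zeta\|/R\big),\tag{A2}$$
where $\zeta$ has independent entries with density $\operatorname{sech}/\pi$, so that $\mathrm E\|\zeta\|\le2\sqrt n$. By (T), the average of the last probability over a uniform sign matrix is at most
$$2^{-(1-\eta)n}+2K_\eta n/R\le T^{\eta+o(1)}/D.$$
For $n\le n_1$, (A1) now bounds (A2) by $T^{\eta+o(1)}\tilde V_S$.

For $S=S^*$ with $s>n_1$, condition again on the partition. Up to row signs, each $X_\alpha$ is a uniform sign matrix conditioned on having distinct patterns, an event of probability at least $1/2$. The same bound therefore holds in conditional expectation, and Markov's inequality finishes the argument.

**Part 4.** Here $n>L^4$. Put $h=\lceil n/L^2\rceil$, $k=n-h$ and $q'=\lceil6L^3\rceil$. A subspace of dimension at most $k$ contains at most $2^k$ vertices of the cube. So $q'$ further rows lie in the span of $k$ given rows with probability at most $(T2^{-h})^{q'}\le T^{-3n}$. By a union bound, whp in all these models every $k$-dimensional span of rows contains at most $k+q'$ rows.

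There are then at least $(T-k-q')^k$ ordered independent $k$-tuples of rows. Consider a chain $E_1\subset\dots\subset E_k$ with $d_j$ rows in $E_j\setminus E_{j-1}$. It arises from $\prod_jd_j\le2^{\sum_j(d_j-1)}\le2^{q'}$ tuples, and it extends to a flag. The number of flags is thus at least $2^{-q'}(T-k-q')^k$. This equals $e^{-o(n)}T^n$, because $n=o(T)$, $q'=o(n)$ and $h\log T=o(n)$. Lemma 1 completes the proof. ∎

## Appendix B: Proofs of Lemma 5 and Proposition 4

Let $\Gamma=\mathrm E[\operatorname{sech}^2(\theta^*\cdot x)\,xx^\top]$. It is block diagonal, with a block $\Gamma_*$ on $S^*$ and $\kappa I$ elsewhere. For a unit vector $\omega$ we have $\mathrm E(\omega\cdot x)^2=1$ and $\mathrm E(\omega\cdot x)^4\le3$. Also $\Pr(|\theta^*\cdot x|>H)\le B^2/H^2$. Cauchy–Schwarz then gives $\frac12\operatorname{sech}^2(H)\,I\preceq\Gamma\preceq I$ for a large constant $H$.

We have $g=\sum_tr_tx^{(t)}$, where the residuals $r_t=y^{(t)}-\tanh(\theta^*\cdot x^{(t)})$ satisfy $|r_t|\le2$ and $\mathrm Er_t^2=\kappa$. By Hoeffding's inequality, whp all entries of $g$ and of $F_{\{1,\dots,N\}}(\theta^*)-T\Gamma$ are $O(\sqrt{T\log T})$, and so is $\sum_tr_t^2-\kappa T$.

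**Proof of Lemma 5.** Condition on the outputs and the relevant inputs. The variables $G_j=g_j/\sqrt{\kappa T}$, $j\notin S^*$, are then independent and identically distributed. Each is a sum of independent centred terms of size $O(T^{-1/2})$, with total variance $1+O(T^{-1/3})$. Cramér's theorem for bounded summands (Feller, 1943) states that the tails of such a sum are $1+o(1)$ times the standard Gaussian tails, uniformly for $0\le z\le\sqrt{2\log T}$.

For fixed $\beta\in(0,1]$, let $z_\beta=\sqrt{2\beta\log T}$. Integration by parts gives
$$\mathrm E[u_j;|G_j|\le z_\beta]=(1+o(1))\sqrt{8\beta\log T},\qquad\mathrm E[u_j^2;|G_j|\le z_\beta]=O\big(T^\beta/\sqrt{\log T}\big).$$
Since $\Pr(|G_j|>z_1)=O(1/T)$, whp no $|G_j|$ exceeds $z_1$. The truncated sums have variance $O(NT/\sqrt{\log T})=o(T^2)$, and $N\sqrt{8\log T}=\pi TN/N_c$. The inequalities of Markov and Chebyshev now give parts 1 and 3. In part 2, the number of $u_j$ above $N/L^3$ is binomial with mean of order $L^{5/2}$, so whp it exceeds $L$. ∎

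**A uniform bound on the likelihood.** The localisation below follows the usual concavity argument, as in Barber et al. (2016). Put $\Delta_k^2=(k\log(eN/k)+\log T)/T$, which is $o(1)$ for all $k\le N$. Whp, for every $k$ and every unit vector $\omega$ with at most $k$ nonzero entries:

- $|g\cdot\omega|=O(T\Delta_k)$;
- every set $\{x:|\theta^*\cdot x|\le z,\ z'\le|\omega\cdot x|\le z''\}$ has empirical frequency within $O(\Delta_k)$ of its probability.

For a fixed support, the first statement follows from Hoeffding's inequality on a net of the sphere. In the second, the sets form a class of VC dimension $O(k)$, so the expected largest deviation is $O(\sqrt{k/T})$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality controls its fluctuations. In both cases we finish with a union bound over the $\binom Nk$ supports and over $k$.

Integrating over level sets shows that, for any $H\ge1$, the sample mean of $\operatorname{sech}^2(\theta^*\cdot x)(\omega\cdot x)^2\,\mathbf 1[|\omega\cdot x|\le H]$ is at least $\omega^\top\Gamma\omega-O(e^{-H^2/4}+H^2\Delta_k)$. The function $\log\operatorname{sech}^2$ is 2-Lipschitz. For $v$ with at most $k$ nonzero entries, Taylor's formula therefore gives
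$$\ell(\theta^*+v)-\ell(\theta^*)\le g\cdot v-\tfrac T2e^{-2H\|v\|}\Big(v^\top\Gamma v-O(e^{-H^2/4}+H^2\Delta_k)\|v\|^2\Big).\tag{B1}$$
Take $H$ to be a large constant. For $\|v\|\le1$ the right side is at most $g\cdot v-2c_1T\|v\|^2$, with $c_1>0$. By concavity, for $\|v\|>1$ the left side is at most $g\cdot v-2c_1T\|v\|$. Hence there is a constant $K$ such that
$$\ell(\theta^*+v)-\ell(\theta^*)\le-c_1T\rho^2\qquad\text{whenever }K\Delta_k\le\rho\le1\text{ and }\|v\|\ge\rho.\tag{B2}$$
In (2), the vector $v=\theta-\theta^*$ is supported on $S\cup S^*$. The Jeffreys prior has mass one, so the region $\|v\|\ge\rho$ contributes at most $e^{-c_1T\rho^2}$ to $m_S$. We write $I_S/V_S$ for the contribution of $\|v\|<\rho$.

**Proof of (6).** Take $\rho=\frac12T^{-1/2+\delta}$. Since $k\le2T^{\delta/2}$, inequality (B2) applies, and the outer region contributes $O(e^{-T^\delta})$. If $S\not\supseteq S^*$, the inner region is empty by (1).

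Otherwise $|v\cdot x^{(t)}|\le\sqrt n\,\rho$ throughout the inner region. Together with the entrywise estimate at $\theta^*$, this gives $F_S(\theta)=(1+O(T^{-1/2+2\delta}))\,T\Gamma_S$ as quadratic forms, where $\Gamma_S$ is the submatrix on $S$. The integrand of $I_S$ is therefore
$$(1+o(1))\sqrt{\det(T\Gamma_S)}\ \exp\big(g\cdot v-\tfrac T2v^\top\Gamma_Sv\big).$$
The centre of this Gaussian has norm $O(\sqrt{n\log T/T})=o(\rho)$, and its total variance is $O(n/T)=o(\rho^2)$. So the inner region carries a fraction $1-o(1)$ of its mass. Integrating block by block gives (6) with
$$\Lambda=(2\pi)^{s/2}\exp\big(g_{S^*}^\top\Gamma_*^{-1}g_{S^*}/2T\big).$$

**Models with $n>n_2$.** Now $N\le(1-\varepsilon)N_c$. Take $k=\min\{2n,N\}$ and $\rho^2=K'n\log(eN/n)/T=o(1)$. Choose the constant $K'$ so large that (B2) applies and $c_1K'\ge2$. The outer regions of all models of size $n$ then contribute at most $\binom Nn(eN/n)^{-2n}\le e^{-n}$. Put $\gamma=\min\{1/2,1/(2\pi eK')\}$.

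Suppose that $n>T^{1-\gamma}$. Given the inputs, the likelihood ratio has mean one at each $\theta$, and $\det F_S\le T^n$. Since $eN\le T$,
$$\mathrm EI_S\le(2\pi eT\rho^2/n)^{n/2}\le(\log T)^{n/2}.$$
The sum of $I_S$ over the models of size $n$ thus has mean at most $(\pi T/\sqrt8)^n/n!$. By Markov's inequality, whp it is at most $(\pi T/2)^n/n!$ for all these $n$ simultaneously.

Suppose instead that $n\le T^{1-\gamma}$, so that $\rho$ and $\Delta_k$ are at most $T^{-\gamma/3}$. With $H=L$, inequality (B1) bounds the log-likelihood ratio on the inner region by
$$g\cdot v-\tfrac T2(1-T^{-\gamma/4})\,v^\top\Gamma v.$$
The bound on the singular values of the design gives $\sum_t|v\cdot x^{(t)}|=O(T\rho)=o(T)$. Hence
$$\det F_S\le(\operatorname{tr}F_S/n)^n\le((1+o(1))\kappa T)^n.$$
The coordinates in $S^*$ add at most $O(s\log T)=o(n)$ to the exponent, and those that are integrated range over intervals of length less than one. Integrating the other coordinates over the real line gives $I_S\le e^{o(n)}\prod_{j\in S\setminus S^*}u_j$. Here we used $g_j^2=O(T\log T)$ and $T^{s/2}=e^{o(n)}$. The sum over the models of size $n$ is therefore at most $e^{o(n)}(U+s)^n/n!$.

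In both cases, Proposition 2(4) and Lemma 5(1) yield
$$\sum_{|S|=n}m_S\le e^{-n}+e^{o(n)}(1-\varepsilon)^n.$$
Summing over $n>n_2$ completes the proof of Proposition 4. ∎
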